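# Discounting across Time Scales: A Direct Proof of Memoryless Determinacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Majumdar showed that both players have pure memoryless optimal strategies in two-level discounted games on finite turn-based stochastic graphs. We give a short, self-contained proof. It selects a best pure memoryless strategy of the maximizer and shows, by taking the pointwise minimum of two vectors, that this strategy is optimal. The proof uses no earlier result about games, no fixed-point theorem and no auxiliary game. It applies to all nonnegative rewards and does not need the original assumption that the upper level can be reached almost surely. We also recover the ordered field property and, for rational data, the polynomial-time bound for Markov decision processes and the NP ∩ coNP bound for games.

## 1 Introduction

A system under adversarial control often evolves on two clocks: many small decisions are taken within a period, while rewards accrue and lose worth only from one period to the next. The *two-level discounted games* of Chatterjee and Majumdar [5] model this situation. A visit to an upper-level state earns a reward and advances the discount, and a visit to a lower-level state does neither. The main theorem of [5] says that these games have a value and that both players have pure memoryless optimal strategies.

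The difficulty is that waiting on the lower level is free. Suppose that the maximizer owns a lower-level state with a self-loop and one edge to the upper level. Both successors have the same value, yet always taking the loop earns nothing. So moving to a successor of greatest value need not be optimal, and the optimality equations can have many solutions.

The proof in [5] imports Martin's determinacy theorem [13], memoryless determinacy of stochastic reachability games [6], and memoryless determinacy of discounted games [14, 8]. It joins them by two reductions through an intermediate class of games.

Standard techniques offer two shortcuts. First, reading the discount as a chance of stopping [14] turns the game into a reachability game. This leaves the whole difficulty inside the theorem on reachability games. Second, one can discount the lower level too and let the extra factor tend to 1, in the manner of Blackwell [4] and of Gimbert and Zielonka [9]. This route tolerates negative rewards. Written in full, it needs a family of auxiliary games, the contraction principle to solve them, a verification of optimality for each player, and a limit along a sequence on which the optimal strategies are constant.

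Our proof stays in the given game. Conditioning on the first move shows that the payoff guaranteed by a pure memoryless strategy is the least nonnegative solution of a system of inequalities (Lemma 1). Substituting one explicit vector into that system shows that a strictly profitable switch at one state improves the strategy (Lemma 2). A best pure memoryless strategy therefore has no such switch, and Lemma 1 then supplies the minimizer's strategy. The only limit theorem used is monotone convergence.

The outline is that of strategy improvement, due to Hoffman and Karp [10]. It has been used to prove memoryless determinacy in other models by Etessami and Yannakakis [7] and by Kozachinskiy [12]. Lemma 1 is standard; compare [7, Lemma 3.3].

When plays can stall, the hard part of this outline is to show that a switch really is an improvement. The closest results are those of Auger, Badin de Montjoye and Strozecki [2, Proposition 18] and of Baldan, Eggert, König and Padoan [3, Lemma 3.12]. The former treats simple stochastic games through a transformed game, an analysis of absorbing sets and a limit of concatenated strategies. The latter treats non-expansive maps through a theory that recognizes least fixed points. Both allow many simultaneous switches.

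Our contribution is a proof of a few lines for a single switch, which is all that determinacy needs. It rests on the fact that solutions of the inequalities are preserved by taking minima and by adding nonnegative constants. Closure properties of this kind are familiar from tropical convexity [1], but we have not seen them used for this step.

## 2 Definitions

We use the model of [5], with two of its restrictions removed.

**Notation.** Inequalities and minima between vectors in $\mathbb R^S$ are taken pointwise. For a real number $d$, the vector $x+d$ is obtained by adding $d$ to each entry of $x$.

**Game graphs.** Let $(S,E)$ be a finite directed graph in which every state $s$ has a nonempty set $E(s)$ of successors. The states are split into player-1 states $S_1$, player-2 states $S_2$ and probabilistic states $S_P$. Each $s\in S_P$ carries a probability distribution $\delta(s)$ with support $E(s)$. The graph is a *player-1 Markov decision process* (MDP) if $S_2=\emptyset$, and a *player-2 MDP* if $S_1=\emptyset$.

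**Plays and strategies.** A *play* is an infinite path $s_0s_1s_2\dots$. A *strategy* of player $i$ assigns a distribution on $E(s)$ to each finite sequence of states that ends in a state $s\in S_i$. It is *pure memoryless* if at each $s\in S_i$ it always selects the same successor. There are finitely many such strategies. We write $\mathbb E_s^{\rho,\pi}$ for the expectation over plays from $s$ when player 1 uses $\rho$ and player 2 uses $\pi$.

**Two-level discounted games.** Such a game consists of a game graph, a partition of $S$ into upper-level states $S_u$ and lower-level states $S_l$, rewards $r:S_u\to[0,\infty)$, and a discount factor $\beta\in(0,1)$. In [5] the rewards must also be positive, and player 1 must be able to force an almost sure visit to $S_u$ from every state. We assume neither.

**Discounted objectives.** Let $u_1,u_2,\dots$ be the finite or infinite sequence of upper-level states along a play, with repetitions. Player 1 maximizes, and player 2 minimizes, the expectation of the bounded nonnegative payoff
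$$f=(1-\beta)\sum_{k\ge1}\beta^k\,r(u_k),$$
which is called TwoDisc in [5].

Put $\lambda(s)=\beta$ and $c(s)=(1-\beta)\beta\,r(s)$ for $s\in S_u$. Put $\lambda(s)=1$ and $c(s)=0$ for $s\in S_l$. For $n\in\mathbb N\cup\{\infty\}$ let
$$f_n(s_0s_1\dots)=\sum_{0\le i<n}\lambda(s_0)\cdots\lambda(s_{i-1})\,c(s_i).$$
Then $f_0=0$, and $f_n$ increases to $f_\infty=f$. Conditioning on the first move gives
$$\mathbb E_s^{\rho,\pi}[f_{n+1}]=c(s)+\lambda(s)\sum_{t\in E(s)}p(t)\,\mathbb E_t^{\rho',\pi'}[f_n],\tag{1}$$
with $\infty+1=\infty$. Here $p$ is the distribution of the first move, and $\rho'(w)=\rho(sw)$ and $\pi'(w)=\pi(sw)$ are the continuation strategies. A pure memoryless strategy is its own continuation.

**Optimal strategies.** Suppose that a vector $v$ and strategies $\sigma^*,\pi^*$ satisfy
$$\mathbb E_s^{\rho,\pi^*}[f]\;\le\;v(s)\;\le\;\mathbb E_s^{\sigma^*,\pi}[f]\qquad\text{for all states $s$ and all strategies $\rho,\pi$.}\tag{2}$$
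Then $\sup_\rho\inf_\pi\mathbb E_s^{\rho,\pi}[f]$ and $\inf_\pi\sup_\rho\mathbb E_s^{\rho,\pi}[f]$ both equal $v(s)$, and $\sigma^*$ and $\pi^*$ attain the outer extrema. That is, $v$ is the *value*, and both strategies are *optimal* from every state.

## 3 Memoryless Strategies and Computational Complexity

We prove memoryless determinacy first and derive its computational consequences afterwards.

**One-step inequalities.** Let $H$ assign a nonempty set $H(s)\subseteq E(s)$ to each $s\in S_1$. A player-1 strategy *follows* $H$ if it always moves from $s\in S_1$ into $H(s)$. We need only two cases: $H=E$, which allows every move, and $H=\sigma$, which allows just the moves of a pure memoryless strategy $\sigma$. For $x\in\mathbb R^S$ define
$$(F_Hx)(s)=c(s)+\lambda(s)\cdot\begin{cases}\max_{t\in H(s)}x(t)&\text{if }s\in S_1,\\ \min_{t\in E(s)}x(t)&\text{if }s\in S_2,\\ \sum_{t\in E(s)}\delta(s)(t)\,x(t)&\text{if }s\in S_P.\end{cases}$$
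Since $0\le\lambda\le1$, for every real $d\ge0$ we have
$$x\le y+d\quad\Longrightarrow\quad F_Hx\le F_Hy+d.\tag{3}$$

Let $\pi_x$ be a pure memoryless player-2 strategy that always moves to a successor minimizing $x$. For a pure memoryless player-1 strategy $\sigma$, let
$$v_\sigma(s)=\inf_\pi\,\mathbb E_s^{\sigma,\pi}[f],$$
where $\pi$ ranges over all player-2 strategies.

**Lemma 1.**

*(a) If $x\ge0$ and $F_Hx\le x$, then $\mathbb E_s^{\rho,\pi_x}[f]\le x(s)$ for every state $s$ and every strategy $\rho$ that follows $H$.*

*(b) For every pure memoryless $\sigma$, the vector $v_\sigma$ is the least $x\ge0$ with $F_\sigma x\le x$.*

**Proof.** (a) We show $\mathbb E_s^{\rho,\pi_x}[f_n]\le x(s)$ for all such $s$ and $\rho$ by induction on $n$. For $n=0$ this says $x\ge0$. The continuation of $\rho$ also follows $H$, so (1), the induction hypothesis and the choice of $\pi_x$ give
$$\mathbb E_s^{\rho,\pi_x}[f_{n+1}]\le c(s)+\lambda(s)\sum_tp(t)\,x(t)\le(F_Hx)(s)\le x(s).$$
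Monotone convergence completes the proof.

(b) For every $\pi$, identity (1) with $n=\infty$ gives
$$\mathbb E_s^{\sigma,\pi}[f]\ge c(s)+\lambda(s)\sum_tp(t)\,v_\sigma(t)\ge(F_\sigma v_\sigma)(s).$$
Taking the infimum over $\pi$ shows that $v_\sigma$ is a nonnegative solution. By (a) with $H=\sigma$, it lies below every other one. ∎

The next lemma is the key step.

**Lemma 2.** *Let $\sigma$ and $\tau$ be pure memoryless player-1 strategies that differ only at the state $s$. If $(F_\tau v_\sigma)(s)>v_\sigma(s)$, then $v_\tau\ge v_\sigma$ and $v_\tau(s)>v_\sigma(s)$.*

**Proof.** Put
$$d=\max\{0,\;v_\sigma(s)-v_\tau(s)\},\qquad z=\min\{v_\sigma,\;v_\tau+d\}.$$
Then $z\ge0$ and $z(s)=v_\sigma(s)$. By (3) and Lemma 1(b),
$$F_\sigma z\le v_\sigma\qquad\text{and}\qquad F_\tau z\le v_\tau+d.\tag{4}$$
It follows that $F_\sigma z\le z$. At $s$ this is the first inequality of (4). At any other state $F_\sigma z$ and $F_\tau z$ agree, so both inequalities apply.

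Lemma 1(b) now gives $v_\sigma\le z$, so $z=v_\sigma$. The hypothesis and the second inequality of (4) yield
$$v_\sigma(s)<(F_\tau v_\sigma)(s)\le v_\tau(s)+d=\max\{v_\tau(s),\,v_\sigma(s)\}.$$
Hence $v_\tau(s)>v_\sigma(s)$. Then $d=0$, and $v_\sigma=z\le v_\tau$. ∎

**Theorem 1 (Memoryless determinacy).** *Every two-level discounted game on a finite graph with nonnegative rewards has a value. Each player has a pure memoryless strategy that is optimal from every state, against all randomized, history-dependent strategies.*

**Proof.** Choose a pure memoryless $\sigma^*$ that maximizes $\sum_sv_{\sigma^*}(s)$, and put $v=v_{\sigma^*}$. We claim that $F_Ev\le v$. Outside $S_1$ this follows from Lemma 1(b). If it failed at some $s\in S_1$, we could redirect $\sigma^*$ at $s$ to a successor maximizing $v$. By Lemma 2 this would increase the sum, which is impossible.

Now take $\pi^*=\pi_v$. The left inequality of (2) is Lemma 1(a) with $H=E$. The right inequality holds by the definition of $v$. ∎

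This completes the proof of the main theorem. The two memoryless determinacy results imported in [5] are special cases of it. Ordinary discounted games have $S_l=\emptyset$. Reachability games arise when $S_u$ consists of absorbing target states with reward $1/\beta$.

**Solving MDPs.** We have just seen that $F_Ev\le v$, so by Lemma 1(a) the value $v$ is the least $x\ge0$ with $F_Ex\le x$. By (3), the vector $F_Ev$ is another such solution, and therefore $F_Ev=v$.

In the complexity statements all numbers are rational and written in binary. We use the fact that rational linear programs can be solved in polynomial time [11].

**Theorem 2.** *The value of a two-level discounted game with rational data on a player-1 or player-2 MDP is computable in polynomial time.*

**Proof.** In a player-1 MDP, the condition $F_Ex\le x$ is a system of at most $|E|$ linear inequalities. Thus $v$ is the unique optimum of
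$$\text{minimize }\sum_sx(s)\quad\text{subject to}\quad x\ge0,\quad F_Ex\le x.\tag{5}$$

In a player-2 MDP, call $M\subseteq S_l$ a *trap* if each player-2 state of $M$ has some successor in $M$ and each probabilistic state of $M$ has all its successors in $M$. The largest trap $Z$ is found by repeatedly deleting offending states from $S_l$. Player 2 can keep the play inside $Z$, so $v=0$ on $Z$. Hence $v$ is feasible for the linear program
$$\text{maximize }\sum_sx(s)\quad\text{subject to}\quad x\le F_Ex,\quad x=0\text{ on }Z.\tag{6}$$

It remains to show that every feasible $x$ satisfies $x\le v$. Suppose that $m=\max_s(x(s)-v(s))$ is positive, and let $M$ be the set of states attaining it. For $s\in M$, let $p$ be the distribution of the move from $s$ when player 2 uses $\pi_v$. From $x\le F_Ex$ and $v=F_Ev$ we get
$$m\le\lambda(s)\sum_tp(t)\bigl(x(t)-v(t)\bigr)\le\lambda(s)\,m.$$
So $\lambda(s)=1$ and $p$ is supported in $M$. Thus $M$ is a trap and lies in $Z$. This is a contradiction, because $x-v=0$ on $Z$. ∎

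Fixing a pure memoryless strategy turns its owner's states into probabilistic states with one successor, and so produces an MDP. The next two proofs use this.

**Corollary 1 (Ordered field property).** *If the rewards, the transition probabilities and $\beta$ lie in a subfield $K$ of $\mathbb R$, then so does the value at each state.*

**Proof.** By (2), fixing $\pi^*$ gives a player-1 MDP with the same value $v$. As the unique optimum of (5) for this MDP, $v$ is a vertex of the feasible region. It therefore solves a nonsingular linear system with coefficients in $K$. ∎

**Complexity of the value problem.** A single certificate serves for both positive and negative instances.

**Theorem 3.** *For a two-level discounted game with rational data, a state $s$, a rational $q$ and a relation $\bowtie\ \in\{<,\le,=,\ge,>\}$, the problem of deciding whether $v(s)\bowtie q$ is in NP ∩ coNP.*

**Proof.** Guess pure memoryless strategies $\sigma$ and $\pi$. Using Theorem 2, solve the MDP obtained by fixing $\sigma$ and the MDP obtained by fixing $\pi$. Their values bound $v$ from below and from above, respectively. Reject the guess unless they coincide. If they do, $v$ is known and can be compared with $q$. By Theorem 1, some guess passes this test. ∎

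**Algorithm for the value.** The proof of Theorem 1 can be run as an algorithm. Start from any pure memoryless $\sigma$ and compute $v_\sigma$ by (6). If $(F_Ev_\sigma)(s)>v_\sigma(s)$ at some state $s$, redirect $\sigma$ at that one state to a successor maximizing $v_\sigma$, and repeat.

By Lemma 2 no strategy occurs twice, so there are at most $\prod_{s\in S_1}|E(s)|$ rounds. At termination, Lemma 1(a) shows that $\sigma$ and $\pi_{v_\sigma}$ are optimal. Unlike the nested procedure of [5], this is ordinary single-switch strategy improvement, applied to both levels alike.

## 4 Conclusion

Memoryless determinacy of finite two-level discounted games with nonnegative rewards follows from conditioning on the first move and testing the single vector $\min\{v_\sigma,v_\tau+d\}$. The two levels never have to be solved separately. The proof of Theorem 1 uses only that $c\ge0$, that $0\le\lambda\le1$ and that the payoff is bounded, so it covers discounted games, reachability games and their two-level combination at once.
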